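# Dimension-Free Scenario Complexity of Stationary Points under Unlimited Computation: Stochastic Programs with Recourse and Bilevel Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many independent scenarios are needed to find an $\varepsilon$-stationary point of a stochastic program when each sampled cost function is known completely, computation is free, and the bound may not depend on the size of the problem. We assume a smooth expected cost, gradients of bounded variance and a bounded initial optimality gap.

For convex costs on the known inducible region of a bilevel problem, the number is of order $\varepsilon^{-4}$. The lower bound holds already for simple linear recourse and one connecting constraint. The order falls to $\varepsilon^{-3}$ when the sampled costs are uniformly smooth, and we find the transition up to absolute constants. For uniformly smooth nonconvex costs without constraints, the order is $\varepsilon^{-3}$ up to a factor $\log^3(1/\varepsilon)$.

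Known stochastic quasi-gradient methods attain the upper bounds. The lower bounds apply to every estimator and use instances of finite, but more than exponential, size.

**Key-words:** Stochastic program with recourse, bilevel structure, connecting constraints, sample complexity, stochastic quasi-gradient method.

# 1 Introduction

In a stochastic program with recourse and bilevel structure, a leader makes a decision, a follower responds, and the leader pays for a correcting action once the environment has been observed. Gaivoronski and Werner [GW07] studied such programs with connecting constraints, that is, with constraints of the leader which involve the response. The feasible decisions then form a union of convex segments, and the realistic aim is a stationary point.

Their algorithm uses stochastic quasi-gradient (SQG) steps. They contrast this with drawing one sample and solving a deterministic equivalent, as in [Sha06]. An SQG method extracts one or two gradients from a scenario and discards it. A deterministic equivalent retains everything that the scenario says about every segment. This suggests that SQG methods are wasteful when scenarios, rather than computing time, are scarce. We show that they are not, as far as worst-case guarantees independent of the problem size are concerned.

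Stochastic gradient methods find an $\varepsilon$-stationary point with $O(\varepsilon^{-4})$ scenarios [GL13], and with $O(\varepsilon^{-3})$ if the sampled costs are smooth [FLLZ18]. Xu, Jin and Yang [XJY19] obtained these rates in a setting which includes nonconvex feasible sets.

The closest earlier lower bounds are those of Arjevani et al [ACD+23]. They show that both rates are optimal for the number of calls to a gradient oracle. They do not restrict an estimator which knows each sampled function everywhere. For such estimators, Foster et al [FSS+19] showed that $\varepsilon^{-2}$ is the right order in the convex unconstrained case, up to logarithms. Without convexity, uniform convergence gives this order only with a factor depending on the dimension [MBM18]. To our knowledge, no lower bound of order larger than $\varepsilon^{-2}$ was available for arbitrary estimators in the classes considered here.

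Let $L$ be the Lipschitz constant of the gradient of the expected cost, $\sigma^2$ the variance of a sampled gradient and $\Delta$ the initial gap. Let $M\in[L,\infty]$ be the Lipschitz constant of the sampled gradients. For convex costs on a known inducible region and small $\varepsilon$, Theorem 8 shows that the necessary and sufficient number of scenarios is

$$
\frac{L\Delta\sigma}{\varepsilon^3}\,\min\Big\{\sqrt{M/L},\ \frac{\sigma}{\varepsilon}\Big\} \tag{1}
$$

up to absolute constants. Theorem 12 concerns the classical problem of making the gradient of a smooth nonconvex expectation small on $\mathbb R^n$. With $L=M=\sigma=\Delta=1$, the number lies between constant multiples of $\varepsilon^{-3}/\log^3(1/\varepsilon)$ and $\varepsilon^{-3}$. Our instances are very large, so better bounds for problems of moderate size are not excluded.

The proofs adapt the fingerprinting principle, according to which an accurate estimate of a mean identifies many of the observations behind it [BUV14, DSS+15]. Making identified observations useless in later rounds is an idea from adaptive data analysis [HU14, SU15]. There the estimator cannot see future questions. Here all possible questions are written into the cost function in advance, and the estimator sees them. Guiding descent along a trench is familiar from oracle lower bounds [Vav93].

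Section 2 fixes notations and recalls the upper bound. Section 3 proves the statistical lemma common to both lower bounds. Section 4 treats the bilevel problems and Section 5 the unconstrained ones. Section 6 lists what remains open.

# 2 Notations and basic concepts

We consider the problem

$$
\min_{x\in X}\ \Phi(x)=\mathbb E f(x,\omega),\qquad f(x,\omega)=F_1(x)+Q(x,\omega), \tag{2}
$$

with a first-stage cost $F_1$ and a recourse function $Q$. Vector norms are Euclidean unless indicated, and derivatives are measured in operator norm.

**Assumption 1** *The closed set $X\subseteq\mathbb R^n$ and a point $x^0\in X$ are known, and $\Phi(x^0)-\inf_X\Phi\le\Delta$. The gradient of $\Phi$ is $L$-Lipschitz on $\mathbb R^n$. At each $x\in X$, the gradient $\nabla f(x,\omega)$ exists almost surely, has mean $\nabla\Phi(x)$, and satisfies $\mathbb E|\nabla f(x,\omega)-\nabla\Phi(x)|^2\le\sigma^2$.*

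We combine this with one of two further assumptions.

**Assumption 2** *The set $X$ is a finite union of compact convex sets. Each $f(\cdot,\omega)$ is convex and has an $M$-Lipschitz gradient, where $L\le M\le\infty$. For $M=\infty$ only convexity is required.*

**Assumption 3** *We have $X=\mathbb R^n$, and each $f(\cdot,\omega)$ has an $L$-Lipschitz gradient. In this case we put $M=L$.*

**Definition 1** *Let $r(x)$ be the supremum of $-\langle\nabla\Phi(x),d\rangle$ over the directions $|d|\le1$ with $x+\theta d\in X$ for all small $\theta\ge0$. A point $x\in X$ is $\varepsilon$-stationary if $r(x)\le\varepsilon$.*

Under Assumption 2, the equation $r(x)=0$ characterizes the local minima. Under Assumption 3, $r(x)=|\nabla\Phi(x)|$.

**Definition 2** *An estimator receives $X$, $x^0$ and the entire functions $f(\cdot,\omega_1),\dots,f(\cdot,\omega_N)$ for independent scenarios. It returns a point by any measurable, possibly randomized, rule. The scenario complexity of a class is the least $N$ for which some estimator returns an $\varepsilon$-stationary point with probability at least $2/3$, for every problem of the class in every dimension.*

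The feasible sets in our bilevel examples are unions of polytopes. The next observation shows that they are inducible regions of the type studied in [GW07]. General results of this kind are given in [BRS21].

**Proposition 3** *Every finite union of polytopes is the inducible region of a bilevel problem with one linear connecting constraint. The follower has two variables, linear constraints and a strictly convex quadratic objective.*

**Proof.** Write the polytopes as $\{p_i\le0\}$, where each $p_i\ge0$ is a maximum of finitely many affine functions. The functions $\varphi_1=\sum_ip_i$ and $\varphi_2=\max_i\sum_{j\ne i}p_j$ have the same form, and $\varphi_1-\varphi_2=\min_ip_i$. Let the follower minimize $z_1^2+z_2^2$ subject to $z_1\ge\varphi_1(x)$ and $z_2\ge\varphi_2(x)$. The response is $(\varphi_1(x),\varphi_2(x))$. The connecting constraint is $z_1\le z_2$. ■

The following method and its analysis are essentially those of [FLLZ18, XJY19]. We include them to obtain the exact form (1).

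**Algorithm 1: Quasi-gradient method with recursive estimates.**

Step 0. (Initialisation) Put $I=\lceil900L\Delta/\varepsilon^2\rceil$, $B=\lceil900\sigma^2/\varepsilon^2\rceil$, $q=\max\{1,\lfloor(\sigma/\varepsilon)\sqrt{L/M}\rfloor\}$ and $i=0$.

Step 1. (Search direction) If $q$ divides $i$, let $g^i$ be the average of $\nabla f(x^i,\omega)$ over $B$ new scenarios. Otherwise add to $g^{i-1}$ the average of $\nabla f(x^i,\omega)-\nabla f(x^{i-1},\omega)$ over $\lceil8qM/L\rceil$ new scenarios.

Step 2. (Update) Let $x^{i+1}$ be a local minimizer on $X$ of $\langle g^i,x-x^i\rangle+L|x-x^i|^2$ with nonpositive value. Increase $i$ by one. If $i<I$, go to Step 1.

Step 3. (Termination) Return one of $x^1,\dots,x^I$, chosen uniformly.

**Proposition 4** *Assume that*

1. *Assumption 1 holds together with Assumption 2 or 3,*
2. *$\varepsilon\le\min\{\sigma,L\Delta/\sigma\}$.*

*Then Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $2/3$. The number of scenarios is at most an absolute constant times (1).*

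**Proof.** Put $d^i=x^{i+1}-x^i$ and $e^i=g^i-\nabla\Phi(x^i)$. Step 2 and the smoothness of $\Phi$ give

$$
r(x^{i+1})\le|e^i|+3L|d^i|,\qquad \Phi(x^{i+1})\le\Phi(x^i)-\tfrac L4|d^i|^2+\tfrac1L|e^i|^2 .
$$

Let $S_e=\sum_i\mathbb E|e^i|^2$ and $S_d=L^2\sum_i\mathbb E|d^i|^2$. Then $S_d\le4L\Delta+4S_e$.

For $M<\infty$ we have $\mathbb E|\nabla f(x,\omega)-\nabla f(x',\omega)|^2\le LM|x-x'|^2$. Under Assumption 2 this follows from the cocoercivity of the gradient of a smooth convex function. Between two multiples of $q$ the errors $e^i$ form a martingale, so $S_e\le I\sigma^2/B+S_d/8$. Therefore

$$
\frac1I\sum_i\mathbb E\,r(x^{i+1})^2\le\frac{2S_e+18S_d}{I}\le148\Big(\frac{L\Delta}I+\frac{\sigma^2}B\Big)\le\frac{\varepsilon^2}3 .
$$

Markov's inequality proves the first claim. The number of scenarios is at most $(1+I/q)B$, plus $I\lceil8qM/L\rceil$ if $q>1$. Under condition 2, both terms are at most a constant times (1). ■

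# 3 The statistical lemma

Both constructions use the following model. Fix a signal strength $0<s\le1/10$ and integers $D$ and $K$. The scenario index $k$ is uniform on $\{1,\dots,K\}$. A finite set of *cells* is divided into levels $1,\dots,D$.

Each cell $m$ carries an orthonormal basis $(u_m,v_{m1},\dots,v_{mK})$ of $\mathbb R^{K+1}$, called its *frame*. The frames specify the problem instance. We draw them independently and uniformly, and put

$$
G_{mk}=su_m+v_{mk}.
$$

Scenario $k$ reveals only the vectors $A_{mk}G_{mk}$, where $A_{mk}\in\{0,1\}$. We require $A_{mk}$ to be a fixed measurable function of the vectors which scenario $k$ reveals at lower levels.

**Lemma 5** *Assume that*

1. *$S$ is the set of indices in a sample of size $N$, where $1\le N\le D/(400s^2)$ and $N\le K$,*
2. *vectors $c_m\in\mathbb R^{K+1}$ are computed from $S$, the vectors revealed by $S$ and independent randomness, with $\sum|c_m|^2\le9$ on each level,*
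3. *$\psi_m$ are arbitrary random numbers with $\sum\psi_m^2\le1$ on each level.*

*Put $\beta_{jk}=\sum_{m\text{ of level }j}\psi_mA_{mk}\langle c_m,v_{mk}\rangle$. Then the probability that both*

$$
\sum_m\psi_m\langle c_m,u_m\rangle\ge D/3 \tag{3}
$$

*and*

$$
\text{for each }k\in S,\quad|\beta_{jk}|\le1/N\ \text{ for all but at most one }j \tag{4}
$$

*hold is at most $1296(N+1)/(K+1-N)$.*

**Proof.** For a cell $m$, let $S_m=\{k\in S:A_{mk}=1\}$ and $\zeta_m=u_m-s\sum_{k\in S_m}v_{mk}$. This vector is orthogonal to $G_{mk}$ for $k\in S_m$, and $|\zeta_m|^2=1+s^2|S_m|\le N+1$.

Condition on $S$, on the independent randomness and on all other frames. This fixes $S_m$. Condition also on $G_{mk}$ for $k\in S_m$. Now everything revealed by the sample is fixed, and so is $c_m$.

The conditional law of the frame of $m$ is invariant under the orthogonal maps fixing these $G_{mk}$. Hence $\zeta_m$ is uniform on a sphere in a subspace of dimension at least $K+1-N$. Summing over the cells and using the Cauchy–Schwarz inequality, we get

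$$
\mathbb E\Big(\sum_m\psi_m\langle c_m,\zeta_m\rangle\Big)^2\le D\,\mathbb E\sum_m\langle c_m,\zeta_m\rangle^2\le\frac{9D^2(N+1)}{K+1-N}. \tag{5}
$$

On each level, the vectors $(\psi_mA_{mk}v_{mk})_m$ are orthogonal for different $k$ and have norm at most one. Thus $\sum_{j,k}\beta_{jk}^2\le9D$. Under (4) there are at most $N$ exceptional terms, so

$$
s\sum_j\sum_{k\in S}\beta_{jk}\le s\big(3\sqrt{ND}+D\big)\le D/4 .
$$

Together with (3), this forces $\sum_m\psi_m\langle c_m,\zeta_m\rangle\ge D/12$. The claim follows from (5) and Markov's inequality. ■

It remains to construct problems in which stationarity implies (3) and (4), with $D$ as large as possible.

# 4 Two-stage problems with bilevel structure

In this section $s$, $D$ and $N$ are fixed, and $o(1)$ refers to $K\to\infty$.

We need a smooth curve $H$ of unit vectors with coordinates indexed by the integers. Choose a smooth nondecreasing $\vartheta:[0,1]\to[0,\pi/2]$ with $\vartheta'\le2$, equal to $0$ near $0$ and to $\pi/2$ near $1$. For an integer $i$ and $0\le t\le1$, let $H(i+t)$ have coordinates $\cos\vartheta(t)$ at $i$, $\sin\vartheta(t)$ at $i+1$, and zero elsewhere. Then $H$ is $2$-Lipschitz, and $H_i(t)\ne0$ implies $|t-i|<1$.

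## 4.1 The random data

Put $\tau=1/(18DN)$. For $a\in[-3,3]^j$ define

$$
\Psi_j(a)=H(a_1/\tau^j)\otimes\dots\otimes H(a_j/\tau^j),\qquad\Psi_0=1 .
$$

These unit vectors are supported on a finite set $\mathcal I_j$.

For $0\le j<D$, choose a polytope $P^j\subset(\mathbb R^{K+1})^{\mathcal I_j}$ lying between the centred balls of radii $1$ and $2$. Subdivide it into polytopes $P_c$ of diameter at most $1/28$, labelled by distinct points $c\in P_c$. These points are the *letters* which may follow a word of length $j$. The word $\nu$ followed by $c$ is written $\nu c$.

Each word $\nu$ of length $j<D$ has its own cells $m\in\{\nu\}\times\mathcal I_j$, of level $j+1$. We define recursively an *address* $a_{\nu k}$ for each scenario and a reference address $\bar a_\nu$. Both are empty for the empty word. With $\psi^k=\Psi_j(a_{\nu k})$ and $\psi=\Psi_j(\bar a_\nu)$, put

$$
g_{\nu k}=(\psi^k_mG_{mk})_m,\qquad V_{\nu k}=(\psi^k_mv_{mk})_m,\qquad U_\nu=(\psi_mu_m)_m,
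$$

$$
a_{\nu c,k}=\big(a_{\nu k},\langle c,g_{\nu k}\rangle\big),\qquad\bar a_{\nu c}=\big(\bar a_\nu,s\langle c,U_\nu\rangle\big).
$$

Set $A_{mk}=1$ exactly when $\psi_m^k\ne0$. This is a model of the kind described in Section 3. The vectors $V_{\nu1},\dots,V_{\nu K}$ are orthonormal, $|U_\nu|=1$, and

$$
|g_{\nu k}-sU_\nu-V_{\nu k}|\le|\psi^k-\psi|\le2\tau^{-j}|a_{\nu k}-\bar a_\nu|_1 . \tag{6}
$$

**Lemma 6**

1. *Uniformly over the frames, the words $\nu$ and $|y|\le2$, we have $\mathbb E_k\langle y,g_{\nu k}-sU_\nu\rangle^2=o(1)$.*
2. *Fix a word of length $D$. For each prefix $\nu c$, assign the components of $c$ and the weights $\psi$ above to the cells of $\nu$. Assign zero to all other cells. Then (4) holds.*

**Proof.** Let $\gamma_j^2$ be the supremum in part 1 for words of length $j$. Each coordinate of $a_{\nu k}-\bar a_\nu$ is an inner product of the same form for a shorter word. By (6) and Bessel's inequality,

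$$
\gamma_j\le2/\sqrt K+4\tau^{-j}\sum_{i<j}\gamma_i .
$$

Part 1 follows by induction.

For part 2, fix $k$. Let $j^*<D$ be the largest length of a prefix for which the supports of $\psi^k$ and $\psi$ meet. Longer prefixes contribute zero. The first $j^*$ coordinates of the two addresses differ by less than $2\tau^{j^*}$ each.

Consider a prefix $\nu c$ with $\nu$ of length $j<j^*$. The right side of (6) is at most $4D\tau$. Comparing the address coordinates with index $j+1$ gives $|\langle c,V_{\nu k}\rangle|\le2\tau+8D\tau$. Moreover, $(\psi_mA_{mk}v_{mk})_m$ is within $|\psi^k-\psi|$ of $V_{\nu k}$. Hence $|\beta_{j+1,k}|\le18D\tau=1/N$. ■

Call a word of length $D$ *accurate* if $\sum\langle c,U_\nu\rangle>D/2$, where the sum runs over its prefixes $\nu c$. By Lemmas 5 and 6, a sample of size $N\le D/(400s^2)$ yields an accurate word only with probability $o(1)$.

## 4.2 Model formulation

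Let $10s\le\delta\le1$ and $\lambda=s/14$. The decision $x$ consists of a scalar $h$ and disjoint blocks $(\alpha_i,z_i)$ with scalar $\alpha_i$. Each block has a random coefficient $b_i(k)$ and a reference coefficient $\bar b_i$. There are two kinds of blocks.

- Each word $\nu$ shorter than $D$ has a *search block*, with $z=(t,y)$, $b=(s,-g_{\nu k})$ and $\bar b=(s,-sU_\nu)$.
- Each nonempty word $\nu c$ has a *record block*, with scalar $z$, $b=s-\langle c,g_{\nu k}\rangle$ and $\bar b=s(1-\langle c,U_\nu\rangle)$.

Let $\xi$ be uniform on $[\delta/3,2\delta/3]$ and independent of $k$. The cost is

$$
f(x,k,\xi)=h+\sum_i\big(\delta\alpha_i+\langle b_i(k),z_i\rangle-\xi\big)_+ . \tag{7}
$$

This is a linear first-stage cost with simple linear recourse.

The *smooth version* is the average of (7) over $\xi$. It uses the convex function $\varrho(t)=\mathbb E(t-\xi)_+$. This function vanishes for $t\le\delta/3$, has slope one for $t\ge2\delta/3$, and has a $(3/\delta)$-Lipschitz derivative. Both versions have the same expectation $\Phi$.

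Choose a piecewise linear interpolant $\hat\varrho$ of $\alpha\mapsto\varrho(\delta\alpha)$ on $[0,1]$ with slope error at most $\lambda/10$. We describe $X$ using the coordinate

$$
e=h+\sum_i\hat\varrho(\alpha_i)
$$

in place of $h$.

The *base point* of a word of length $j$ has $e=-5\lambda j$. The record blocks of its nonempty prefixes, including the word itself, equal $(1,1)$. All other blocks vanish.

The following pieces start from the base point of each word $\nu$ shorter than $D$. Each has a parameter $\theta\in[0,1]$, and $e$ decreases along it by $\lambda\theta$. Coordinates not mentioned keep their values.

1. The search block of $\nu$ has $\alpha=\theta$.
2. Its $z$ ranges over $(\theta,y)$ with $y\in\theta P^j$.
3. For each letter $c$, its $z$ ranges over $(1,y)$ with $y\in P_c$, and the record block of $\nu c$ has $\alpha=\theta$.
4. The search block has $z=(1-\theta)(1,y)$ with $y\in P_c$, and the record block has $z=\theta$.
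5. The search block has $\alpha=1-\theta$. This piece ends at the base point of $\nu c$.

From the base point of each word of length $D$, a path returns to the origin.

6. The $D$ nonzero record variables $z$ decrease together from $1$ to $0$, while $e$ increases linearly from $-5\lambda D$ to $\lambda D$.
7. The $D$ nonzero variables $\alpha$ decrease to $0$ one after another, while $e$ decreases linearly by $\lambda$ each time.

Let $X$ be the union of all pieces and let $x^0=0$. The change of coordinates is piecewise linear, so $X$ is a finite union of polytopes. It does not depend on the frames.

Each inaccurate letter leaves a cost in its record block. If enough such cost has accumulated, the path back to the origin is a descent path.

**Proposition 7** *Assume that $K$ is sufficiently large. Then, for all frames and both versions of the cost,*

1. *Assumption 1 holds with $L=30\delta$, $\sigma=5$ and $\Delta=3sD$, and the smooth version has $(30/\delta)$-Lipschitz gradients,*
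2. *every $(s/100)$-stationary point lies on piece 6 of an accurate word.*

**Proof.** Each vector $(\delta,b_i(k))$ has squared norm at most $10$. As the blocks are disjoint, this proves the claim about the smooth version.

By Lemma 6, $\langle b_i-\bar b_i,z\rangle$ tends to zero in mean square, uniformly for bounded $z$. Also $|\bar b_i|\le3s\le0.3\delta$. Thus the inner product of $(\delta,b_i)$ with any unit vector has $L^2$ norm at most $2\delta$. By Cauchy–Schwarz, $\nabla\Phi$ has Lipschitz constant at most $(3/\delta)(2\delta)^2\le30\delta$.

Fix $x\in X$. Zero blocks contribute nothing to the sampled gradient. There are at most $D$ record blocks with $\alpha=1$. Their reference arguments $\delta+\bar b z$ are at least $\delta-s>2\delta/3$, so their gradients differ from $(\delta,\bar b)$ by $o(1)$ in mean square. At most two other blocks are nonzero. Hence the variance is at most $20+o(1)$.

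Let $\Phi_0$ be the smooth version with every $b_i$ replaced by $\bar b_i$. At most $D+1$ blocks are nonzero, so $\Phi-\Phi_0$ and its gradient are $o(1)$ uniformly on $X$. On $X$ we have $\langle\bar b_i,z_i\rangle\ge-s$, and $z_i\ne0$ implies $\alpha_i=1$. Consequently

$$
\Phi_0(x)=e+\sum_i\langle\bar b_i,z_i\rangle+\sum_i\big(\varrho(\delta\alpha_i)-\hat\varrho(\alpha_i)\big). \tag{8}
$$

The last sum has at most one nonzero term. It follows that $\Phi_0\ge-5\lambda D-(D+1)s-\lambda/10>-2.5sD$ on $X$. Since $\Phi(0)=0$, part 1 is proved.

The end of each piece is covered by the beginnings of further pieces. So every point of $X$ lies in a piece along which it can move forward. We compute the derivative of (8) per unit of the parameter.

- On pieces 1, 3, 5 and 7 it is at most $-9\lambda/10$.
- On piece 2 we move $z$ in the direction $(1,U_\nu)$. This is feasible because $U_\nu\in P^j$. The direction is orthogonal to $\bar b$, so the derivative is $-\lambda$.
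- On piece 4 it is $-\lambda+s\langle y-c,U_\nu\rangle\le-\lambda/2$.

In these cases the speed in the original coordinates is at most $3$. On piece 6 the speed is at most $3D$, and the derivative is

$$
6\lambda D-s\sum(1-\langle c,U_\nu\rangle).
$$

This is at most $-\lambda D$ unless the word is accurate. Therefore $r(x)\ge\lambda/6-o(1)>s/100$ outside the pieces named in part 2. ■

## 4.3 The scenario complexity

**Theorem 8** *There is an absolute constant $c_0>0$ with the following property. Assume that*

1. *$L,\Delta,\sigma>0$ and $L\le M\le\infty$,*
2. *$0<\varepsilon\le c_0\min\{\sigma,L\Delta/\sigma\}$.*

*Then the scenario complexity of the class given by Assumptions 1 and 2 equals (1) up to absolute constant factors. The lower bound holds for inducible regions as in Proposition 3. For $M=\infty$ it holds with a linear first-stage cost and simple linear recourse.*

**Proof.** Proposition 4 gives the upper bound. For the lower bound put

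$$
s=\frac{500\varepsilon}\sigma,\qquad\delta=\max\Big\{\sqrt{L/M},\,10s\Big\},\qquad\ell=\frac{6\delta\sigma}L,\qquad D=\Big\lfloor\frac{\Delta}{300\varepsilon\ell}\Big\rfloor .
$$

For small $c_0$ we have $s\le1/20$, $\delta\le1$ and $D\ge1$. Use the cost $(\sigma\ell/5)f(x/\ell,\cdot)$ on $\ell X$, with (7) for $M=\infty$ and the smooth version otherwise. By Proposition 7, this problem satisfies Assumptions 1 and 2 with the prescribed parameters.

The pieces 6 of different words are disjoint. Hence an $\varepsilon$-stationary point determines an accurate word, by a rule which does not use the frames. A sampled cost function depends only on $\xi$ and the revealed vectors.

Take $N=\lfloor D/(400s^2)\rfloor$. By Lemmas 5 and 6, every estimator succeeds with probability $o(1)$, averaged over the frames. For large $K$, each estimator therefore succeeds with probability below $2/3$ for some fixed frames. Finally, $N$ is at least a constant times $L\Delta\sigma/(\varepsilon^3\delta)$, which has the order of (1). ■

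# 5 Nonconvex problems without constraints

The preceding proof uses the segments to force a discrete choice of letters. A smooth problem on $\mathbb R^n$ offers no such device. We replace words by weights which depend smoothly on the earlier choices. These weights are very sensitive, and a chain of auxiliary variables will reduce the sensitivity.

From now on, $C$ and the constants in $O(\cdot)$ are absolute. For small $s$ put

$$
D=\lfloor1/s\rfloor,\qquad\tau=s^5,\qquad\eta=\tau^4 .
$$

We keep the curve $H$, restricted to the coordinates $|i|\le4/\tau+1$. The other symbols of Section 4 are defined anew. As before, $K$ is chosen last.

## 5.1 The random data

A *history* is a sequence $(c_1,b_1,c_2,b_2,\dots)$ with $|c_j|\le3$ and $|b_j|\le2$. The vector $c_j$ has a component $c_m\in\mathbb R^{K+1}$ for each cell $m$ of level $j$. The vector $b_j$ lies in the space of $H$.

The history will determine a unit vector $\psi_j=(\psi_m)_m$ of weights on each level. Level 1 has one cell, with weight one and $A_{mk}=1$. On level $j$ put

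$$
U_j=(\psi_mu_m)_m,\qquad V_{jk}=(\psi_mA_{mk}v_{mk})_m,\qquad g_{jk}=(\psi_mA_{mk}G_{mk})_m,
$$

$$
p_{jk}=\sum_m\psi_m^2A_{mk},\qquad a_{jk}=\langle c_j,g_{jk}\rangle,\qquad\bar a_j=s\langle c_j,U_j\rangle .
$$

Then $|U_j|=1$, $|V_{jk}|^2=p_{jk}$, and

$$
|a_{jk}-\bar a_j-\langle c_j,V_{jk}\rangle|\le3s\sqrt{1-p_{jk}} . \tag{9}
$$

We call the history *consistent at $j$* if $|b_j-H(\bar a_j/\tau)|\le1/10$.

To pass to the next level, form a unit vector $\phi$ with the following coordinates.

- For each $m$ and $Z\in\{-1,1\}^{K+1}$, the coordinate $2^{-(K+1)/2}(\psi_m+\langle c_m,Z\rangle)/5$.
- For each $m$, the coordinate $\psi_m/5$.
- For each $i$, the coordinate $(b_j)_i/5$.
- One positive coordinate which makes the norm equal to one.

The squares of the first three groups sum to at most $15/25$. Thus $\phi$ has first and second derivatives $O(1)$ with respect to $(\psi_j,c_j,b_j)$.

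The cells of level $j+1$ are the $R$-tuples of coordinate indices of $\phi$, where $R=\lceil C\eta^{-3}\rceil$. Put $\psi_{j+1}=\phi^{\otimes R}$. A cell drawn according to the squared weights thus consists of $R$ independent draws from the squared coordinates of $\phi$.

For such a tuple and a scenario $k$, compute three numbers.

- The average $\tilde a$ which counts $\frac{25}2A_{mk}\langle Z,G_{mk}\rangle$ for an entry $(m,Z)$ and zero for other entries.
- The average $\tilde p$ which counts $25A_{mk}$ for an entry $m$ of the second group and zero for other entries.
- The most frequent index $i^*$ of the third group, with a fixed rule for ties.

The scenario reveals its vector at this new cell exactly when

$$
\tilde p\ge1-2\eta\quad\text{and}\quad|\tilde a-\tau i^*|\le3\tau . \tag{10}
$$

Neither the cells nor this rule depend on the history. The rule uses only vectors revealed at the previous level, as required in Section 3.

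**Lemma 9**

1. *Assume that the history is consistent at $1,\dots,j-1$. Then all but at most $9D/\eta$ indices $k$ satisfy $|a_{ik}-\bar a_i|\le2\tau^2$ for every $i\le j$.*
2. *Assume that the history is consistent at $1,\dots,D$. Then, for each $k$, we have $|\langle c_j,V_{jk}\rangle|\le7\tau$ for all but at most one $j$.*

**Proof.** Draw a cell of level $j+1$ according to the squared weights. For uniform $Z$, a scalar $\psi$ and vectors $c,G$,

$$
\mathbb E(\psi+\langle c,Z\rangle)^2\langle Z,G\rangle=2\psi\langle c,G\rangle,\qquad
\mathbb E(\psi+\langle c,Z\rangle)^2\langle Z,G\rangle^2\le3(\psi^2+|c|^2)|G|^2 .
$$

Hence $\tilde a$ and $\tilde p$ have means $a_{jk}$ and $p_{jk}$, and variances $O(1/R)$.

Suppose that the history is consistent at $j$. Some $i$ with $|\tau i-\bar a_j|<\tau$ has $(b_j)_i^2\ge0.36$, whereas the squares at all indices violating this inequality sum to at most $0.01$. By Chebyshev's inequality, with probability at least $1-\eta$ both averages are within $\eta$ of their means and $|\tau i^*-\bar a_j|<\tau$. Since $p_{j+1,k}$ is the probability of (10), we obtain

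$$
p_{jk}\ge1-\eta,\ \ |a_{jk}-\bar a_j|\le\tau\quad\Longrightarrow\quad p_{j+1,k}\ge1-\eta, \tag{11}
$$

$$
p_{j+1,k}>\eta\quad\Longrightarrow\quad p_{jk}\ge1-3\eta,\ \ |a_{jk}-\bar a_j|\le5\tau . \tag{12}
$$

By Bessel's inequality, at most $9D/\eta$ indices have $|\langle c_i,V_{ik}\rangle|>\tau^2$ for some $i\le j$. For the remaining indices, part 1 follows by induction from $p_{1k}=1$, (9) and (11).

For part 2, let $j^*$ be the last level with $p_{jk}>\eta$. For $j>j^*$ we have $|\langle c_j,V_{jk}\rangle|\le3\tau^2$. For $j<j^*$, the conclusion of (12) holds by downward induction, and (9) gives the bound $7\tau$. ■

## 5.2 Storing the history

Put $J=\lceil C\log(1/s)\rceil$, $T=4JD$ and $t_j=4J(j-1)$. The decision consists of a scalar clock $t$, vectors $y_j$ and $b_j$ for $j\le D$, and symmetric matrices $z_1,\dots,z_T$. We regard matrices as vectors with the Frobenius norm. The vector $y_j$ lies in the space of $c_j$. We write

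$$
c(y)=\frac{2y}{\sqrt{1+|y|^2}} .
$$

Step $l$ has the *input* $c(y_j)$ if $l=t_j+J+1$, the input $b_j$ if $l=t_j+3J+1$, and no input otherwise. Let $e_l$ be the normalized concatenation of $z_{l-1}$ and the input, where $z_0=1$. The intended value of $z_l$ is $e_le_l^T$.

When these relations hold approximately, we can *read* the inputs from $z_l$. Start with $\hat z_l=z_l$. Given $\hat z_i$, take its top unit eigenvector, with the sign that makes it close to $e_i$. Divide it by the norm of the part corresponding to $z_{i-1}$. The two parts of the result are $\hat z_{i-1}$ and the estimate of the input. Continue downwards.

**Lemma 10** *There is an absolute $\rho_0>0$ such that the following holds for a sufficiently large constant in $J$. Assume that $l$ is a multiple of $2J$, that $|z_i-e_ie_i^T|\le\rho\le\rho_0$ for $i\le l$, and that the inputs $b_j$ up to step $l$ have norm at most $3/2$. Then*

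1. *all $\hat z_i$ and all estimated inputs have error $O(\rho)$, so the estimated inputs form a history,*
2. *those $c_j$, $g_{jk}$ and $a_{jk}$ which this history determines depend locally only on $z_l$, with first and second derivatives at most $\eta$,*
3. *each of them changes by at most $\eta$ if it is read from an earlier multiple of $2J$ which already determines it.*

**Proof.** Let a symmetric matrix $Z$ be within $1/50$ of a rank-one orthogonal projection. Its top eigenvalue $\mu$ is separated from the others by at least $24/25$. The derivative of its top unit eigenvector $v$ in a symmetric direction $E$ is $(\mu I-Z)^+Ev$, where $+$ denotes the pseudoinverse.

The part of $Ev$ orthogonal to $v$ has norm at most $|E|/\sqrt2$. Hence the derivative has norm at most $3/4$. The resolvent formula bounds the second derivative by an absolute constant.

A reading step without input therefore contracts by $3/4$. A step with input has first and second derivatives $O(1)$. Applied to $e_ie_i^T$, either step returns the true values divided by $|z_{i-1}|=1+O(\rho)$.

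Thus a step transforms an error $\epsilon$ into at most $\frac34\epsilon+C\rho$ without input, and into at most $C(\epsilon+\rho)$ with input. The inputs are $2J$ steps apart. Part 1 follows for large $J$ and small $\rho_0$.

Let $P_i$ be the product of the first-derivative bounds over the first $i$ reading steps. Then $\sum_iP_i=O(1)$. The chain rule bounds the second derivative of the composition by $CP_i\sum_{i'<i}P_{i'}=O(P_i)$. So both derivatives of the $h$-th most recent input are at most $\beta^h$, where $\beta=C(3/4)^J$.

The map $(\psi_j,c_j,b_j)\mapsto\psi_{j+1}$ has first and second derivatives $O(R^2)$. It multiplies a common bound on both derivatives of its arguments by at most $CR^2$, provided that this bound is at most one. The $h$-th most recent input passes through at most $h$ such maps. By induction, both derivatives of every available $\psi_j$ are at most

$$
\sum_{h\ge1}(CR^2\beta)^h .
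$$

Since $R$ and $1/\eta$ are polynomial in $1/s$, our choice of $J$ makes this smaller than $\eta/100$. The vector $g_{jk}$ is linear in $\psi_j$ with norm at most $2$, and $a_{jk}=\langle c_j,g_{jk}\rangle$. The choices of sign are locally constant. This proves part 2.

Let $l'<l$ be a multiple of $2J$. Reading from $z_l$ passes through $\hat z_{l'}=z_{l'}+O(\rho)$. After decreasing $\rho_0$, part 2 applies along the segment between these two matrices. This proves part 3. ■

## 5.3 Model formulation

Fix the following smooth functions.

- A nondecreasing $\kappa$ with $\kappa=0$ on $(-\infty,1/4]$, $\kappa=1$ on $[3/4,\infty)$ and $\kappa'\le3$.
- A compactly supported function $\operatorname{clip}$ which is the identity on $[-4,4]$.
- A convex $B$ which vanishes on $[0,2]$ and has slope one on $[3,\infty)$.

Let $\rho$ be a sufficiently small absolute constant, and put

$$
\lambda=\frac s{400J},\qquad W=7\lambda(T+2),\qquad\kappa_j=\kappa\Big(\frac{t-t_j}J\Big),\qquad\tilde\kappa_j=\kappa\Big(\frac{t-t_j-2J}J\Big).
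$$

Note that $W<sD/6$.

In the cost function, $g_{jk}$ is read from $z_{t_j}$; for $j=1$ no reading is needed. The number $a_{jk}$ and the estimate $\hat c_j$ of $c(y_j)$ are read from $z_{t_j+2J}$. Let $\mathcal R_k(x)$ be the vector of all residuals

$$
z_l-\kappa(t-l+1)\,e_le_l^T,\qquad b_j-\tilde\kappa_j\,H(a_{jk}/\tau).
$$

Define $\chi_k=1-\kappa(|\mathcal R_k|^2/\rho^2)$ and

$$
\Pi_k=\sum_j\kappa_j(1-\tilde\kappa_j)\Big(s\frac{|c(y_j)|^2+1}2-\langle c(y_j),g_{jk}\rangle\Big)+\sum_j\tilde\kappa_j\,s\Big(\frac{|\hat c_j|^2+1}2-\operatorname{clip}\frac{a_{jk}}s\Big).
$$

A term with a zero clock factor is understood to be zero.

To interpret these formulas, order the residuals by the time at which their clock factors begin to grow. Before a factor begins to grow, all factors of the variables needed for that residual have reached one. By Lemma 10, each residual is therefore defined and smooth wherever the earlier ones have norm below $2\rho$. The penalty $\Pi_k$ is smooth where all residuals have norm below $2\rho$. This is an open set, and by successive continuity it contains $\{|\mathcal R_k|\le\rho\}$ as a closed subset of the whole space. So $\chi_k(\Pi_k-W)$ extends smoothly by zero.

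Let $w$ collect all $z_l$ and $b_j$. For $0\le t\le T+2$ put

$$
\begin{aligned}
f(x,k)={}&-7\lambda t+\lambda\sqrt{1+|w|^2}+\lambda\sum_jB(|y_j|)\\
&+\big(1-\kappa(t-T)\big)\chi_k(\Pi_k-W)+W\kappa(t-T-1)\,\kappa(|w|^2/\rho^2).
\end{aligned} \tag{13}
$$

Near $t=0$ we have $\mathcal R_k=w$ and $\Pi_k=0$. By the choice of $W$, the formulas near $t=0$ and $t=T+2$ agree after translation. We extend $f$ periodically in $t$.

**Proposition 11** *Assume that $s$ is sufficiently small and that $K$ is sufficiently large in terms of $s$. Then there is an absolute $c_1>0$ such that, for all frames,*

1. *each $f(\cdot,k)$ has first and second derivatives $O(1)$, and $\Phi(0)-\inf\Phi=O(1)$,*
2. *if $|\nabla\Phi(x)|\le c_1\lambda$, then a history can be read from $z_T$, it is consistent at every level, and it satisfies $\sum_j\langle c_j,U_j\rangle\ge D/3$.*

**Proof.** Each residual depends locally on a bounded number of blocks, with first and second derivatives $O(1)$. For the second kind of residual we use Lemma 10 and $\eta\le\tau$. Each block other than $t$ enters a bounded number of residuals, and at most two residuals vary with $t$ at any point. Hence $\mathcal R_k$ and $\chi_k$ have both derivatives $O(1)$.

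The first sum in $\Pi_k$ has at most one nonzero term. Each term of the second sum is $O(s)$, together with both derivatives. Since $sD\le1$, the value and both derivatives of $\Pi_k$ are $O(1)$. Also $W\le1$ and $\lambda\sqrt D\le1$, and the unbounded terms in (13) are nonnegative. This proves part 1.

For part 2 we may assume $0\le t\le T+2$.

*The interval $[T+1,T+2]$.* If $|w|\le\rho/2$, then $\partial_t\Phi=-7\lambda$. Otherwise the radial derivative in $w$ is at least $\lambda\rho/4$. So the gradient is not small here.

Now let $t\le T+1$. If $\chi_k(x)=0$ for every $k$, then also $\nabla\chi_k(x)=0$, and $\partial_t\Phi=-7\lambda$. We may therefore assume that some $\chi_k(x)$ is positive.

Read the history from $z_l$, where $l$ is the largest multiple of $2J$ not exceeding $\min\{t,T\}$. In the rest of the proof, $c_j$, $U_j$ and $\bar a_j$ refer to this history. By Lemma 10, replacing the readings in (13) by this one changes them by at most $\eta$.

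We say *most $k$* when the number of exceptions is bounded independently of $K$. By part 1, the exceptions contribute $o(1)$ to $\nabla\Phi$. There are two possibilities.

(a) The history is inconsistent, first at level $i$. By Lemma 9, for most $k$ the residual of $b_i$ is at least $1/10-O(\rho)-O(\tau)>\rho$. Hence $\chi_k$ vanishes near $x$ for most $k$.

(b) The history is consistent at all levels for which it contains $b_i$. For most $k$, every $a_{ik}$ in use equals $\bar a_i+O(\tau^2)$. Hence $\chi_k=\bar\chi+O(D\tau)$ for a number $\bar\chi\in[0,1]$. Moreover, if $g_{jk}$ is in use, then for each fixed $|v|\le3$ and most $k$,

$$
\langle v,g_{jk}\rangle=s\langle v,U_j\rangle+O(\tau^2). \tag{14}
$$

This follows from Lemma 9 with $v$ in place of $c_j$.

The errors $O(D\tau)+o(1)$ below are an arbitrarily small fraction of $\lambda$, since $D\tau\le s^4$.

*The interval $[0,T)$.* Suppose that $t_j\le t<t_j+4J$. Consider the direction

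$$
\dot t=1,\qquad\dot z_l=\kappa'(t-l+1)\,e_le_l^T,\qquad\dot b_j=\frac{d\tilde\kappa_j}{dt}H(\bar a_j/\tau),
$$

with all other variables fixed. At most one matrix moves. The direction has norm at most $5$, so the first line of (13) has derivative at most $-2\lambda$.

The moving matrix and the moving $b_j$ are not yet used by any later residual or reading. Thus all residuals have derivative zero, except possibly that of $b_j$. In case (b), its derivative is $O(\tau)$ for most $k$.

In case (a), the derivative of $\Phi$ is at most $-2\lambda+o(1)$. In case (b), it is at most

$$
-2\lambda+\bar\chi\,\frac s2\Big[\frac{d\kappa_j}{dt}|c(y_j)-U_j|^2+\frac{d\tilde\kappa_j}{dt}\big(|c_j-U_j|^2-|c(y_j)-U_j|^2\big)\Big]+O(D\tau)+o(1). \tag{15}
$$

The two clock derivatives are never nonzero together. When the second is nonzero, $c_j=c(y_j)+O(\rho)$. Its contribution is then $O(s\rho/J)\le\lambda/2$.

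Therefore (15) is at most $-\lambda/2$ unless $t<t_j+J$ and

$$
\bar\chi\ \kappa'\Big(\frac{t-t_j}J\Big)\,|c(y_j)-U_j|^2\ge\frac1{200}.
$$

The three factors are bounded above, so each is then bounded below by a positive absolute constant. The same holds for $\kappa_j$, by compactness, because $\kappa'$ vanishes wherever $\kappa$ does.

At this time $y_j$ enters no residual. By (14), the derivative in any fixed unit direction $v$ of the variable $y_j$ is

$$
\bar\chi\kappa_js\,\big\langle c(y_j)-U_j,\ c'(y_j)v\big\rangle+\lambda\big\langle\nabla_yB(|y_j|),v\big\rangle+O(D\tau)+o(1).
$$

If $|y_j|\le2$, the second term vanishes and the singular values of $c'(y_j)$ are bounded below. A suitable $v$ gives a derivative of order $s$.

If $|y_j|>2$, choose $v=y_j/|y_j|$. As $|c(y_j)|>1.7$ and $|U_j|=1$, both terms are nonnegative. The first is of order $s$ for $|y_j|\le3$, and the second equals $\lambda$ for $|y_j|\ge3$. So the gradient is not small on $[0,T)$.

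*The interval $[T,T+1]$.* Here the history is read from $z_T$, and

$$
\partial_t\Phi=-7\lambda-\kappa'(t-T)\,\mathbb E_k\big[\chi_k(\Pi_k-W)\big].
$$

In case (a) this equals $-7\lambda+o(1)$. In case (b), most $k$ satisfy

$$
\Pi_k=\frac s2\sum_j|c_j-U_j|^2+O(D\tau^2).
$$

Thus $\partial_t\Phi\le-6\lambda$ unless $\frac s2\sum_j|c_j-U_j|^2<W<sD/6$. Since $|c_j-U_j|^2\ge1-2\langle c_j,U_j\rangle$, this inequality implies $\sum_j\langle c_j,U_j\rangle>D/3$. ■

## 5.4 The scenario complexity

**Theorem 12** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Assume that $L=\sigma=\Delta=1$ and $0<\varepsilon\le\varepsilon_0$. Then the scenario complexity $N(\varepsilon)$ of the class given by Assumptions 1 and 3 satisfies*

$$
\frac{c}{\varepsilon^3\log^3(1/\varepsilon)}\le N(\varepsilon)\le\frac C{\varepsilon^3}.
$$

*The lower bound holds even if every sampled cost is also $1$-Lipschitz.*

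**Proof.** Proposition 4 gives the upper bound. For the lower bound, divide (13) by a large absolute constant and put $x^0=0$. By Proposition 11, the resulting problem belongs to the class and has $1$-Lipschitz sampled costs.

Choose $s=C'\varepsilon\log(1/\varepsilon)$ with a large absolute $C'$. Since $\lambda=s/(400J)$, part 2 of Proposition 11 applies to every $\varepsilon$-stationary point of the rescaled problem.

Take $N=\lfloor D/(400s^2)\rfloor$. The entire function $f(\cdot,k)$ is determined by the revealed vectors of scenario $k$. Reading a history from a decision does not use the frames. Hence Lemma 5 applies to the history read from the output of any estimator, where we use the zero history if reading is impossible.

If the output is $\varepsilon$-stationary, Proposition 11 gives (3) and consistency. Lemma 9 then gives (4), because $\beta_{jk}=\langle c_j,V_{jk}\rangle$ and $7\tau\le1/N$. The probability of success, averaged over the frames, therefore tends to zero as $K\to\infty$, uniformly over the estimators. Since $N$ has order $s^{-3}$, the claim follows. ■

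# 6 Conclusions

We found the dimension-free scenario complexity of approximate stationarity for convex costs with a smooth expectation on a known inducible region. With linear recourse, it equals the number of scenarios used by a plain minibatch quasi-gradient method, up to a constant. No way of building and solving deterministic equivalents has a better worst-case guarantee on this class. For smooth nonconvex costs without constraints, recursive quasi-gradients are optimal in the same sense, up to a factor $\log^3(1/\varepsilon)$.

These statements count scenarios only. In particular, Step 2 of Algorithm 1 may be expensive when there are many segments. We do not know whether the lower bounds persist for problems of size polynomial in $1/\varepsilon$, or whether the logarithmic factor can be removed. Followers with unknown random data, and the nonsmooth nonconvex recourse functions caused by inequality constraints of a second-stage follower, are not covered by our upper bounds.

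# References

[ACD+23] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[BRS21] A. Basu, C.T. Ryan, and S. Sankaranarayanan. Mixed-integer bilevel representability. *Mathematical Programming*, 185:163–197, 2021.

[BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *Proceedings of STOC*, 2014.

[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *Proceedings of FOCS*, 2015.

[FLLZ18] C. Fang, C.J. Li, Z. Lin, and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *Proceedings of NeurIPS*, 2018.

[FSS+19] D.J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *Proceedings of COLT*, 2019.

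[GL13] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

[GW07] A. Gaivoronski and A. Werner. Modeling of competition and collaboration networks under uncertainty: stochastic programs with resource and bilevel structure. Interim Report IR-07-041, IIASA, Laxenburg, 2007.

[HU14] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *Proceedings of FOCS*, 2014.

[MBM18] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A):2747–2774, 2018.

[Sha06] A. Shapiro. Stochastic programming with equilibrium constraints. *Journal of Optimization Theory and Applications*, 128(1):223–243, 2006.

[SU15] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *Proceedings of COLT*, 2015.

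[Vav93] S.A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3(1):60–80, 1993.

[XJY19] Y. Xu, R. Jin, and T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. In *Proceedings of NeurIPS*, 2019.
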